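# Machine learning moment closure models for the radiative transfer equation: universal approximation with a fixed number of moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient based machine learning (ML) closures for the radiative transfer equation (RTE) aim to capture kinetic effects with few moments. We prove that, in three dimensions, they can reach any accuracy without increasing the number of moments. Fix the order $N=5$, a smooth medium, a time interval and a Sobolev ball of isotropic initial data. For every $\varepsilon>0$ there is one neural network closure whose solutions are classical and uniformly $\varepsilon$-close to the kinetic moments for all these data. It is globally symmetric hyperbolic, structurally stable and slower than light. The initial moments are shifted by a single field of amplitude less than $\varepsilon$, which does not depend on the datum. For a generic $d$-parameter family of data, no shift is needed when $N\ge d+4$. Conservative closures with bounded flux Jacobians are not universal at any order. The construction also shows that the usual structural constraints do not bound the amplitude of smooth solutions.

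## 1 Introduction

This paper studies how accurate a hyperbolic ML moment closure can be when its order is fixed. Moment methods replace the specific intensity by its angular moments of degree at most $N$. Their convergence theory lets $N$ tend to infinity; see, for example, [7]. The purpose of an ML closure is to keep $N$ small and enlarge the network instead.

Huang, Cheng, Christlieb and Roberts [1] proposed to learn the gradient of the unclosed moment. They found this much more accurate than learning the moment itself. They also derived an exact gradient closure for free streaming in slab geometry, with singular coefficients, and showed that it is not conservative. Together with Yong [2], they enforced hyperbolicity and the structural stability condition of [8] through a block diagonal symmetrizer. Later work addressed physical characteristic speeds [3], the BGK equation [6], two space dimensions [4], and speed bounds in every direction [5].

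These theorems concern the structure of the closed system. With scattering, the evidence that a fixed small order suffices is numerical. The approximation theorem for neural networks does not settle the question, because in general there is no continuous exact closure to approximate.

We prove the following results in three dimensions.

* Closures with 36 moments and all the structural properties above approximate the solution operator of the RTE on any ball of $H^7$, in any smooth medium (Theorem 2.2). A small fixed field, which we call the *seed*, is added to the initial moments.
* For generic finite-dimensional families of data, the seed can be omitted. The required order depends only on the dimension of the family (Theorem 2.4).
* Conservative closures with bounded coefficients have a positive error floor, with or without a seed. So do equicontinuous gradient closures, as long as the gradients of their solutions stay bounded (Theorem 2.5).

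To our knowledge, these are the first results giving arbitrary accuracy for local hyperbolic closures of fixed order at a fixed Knudsen number. They describe what the model class can represent, and make no claim about training or computational cost.

The main idea is that a non-conservative product lets small, rapid oscillations exert a force of order one. The seed consists of stationary waves of the moment system. These record the history of $m_0$ at each point and return any prescribed linear functional of it. We use this memory to launch and read small waves that travel at nearly the speed of light. In this way the system samples the initial datum throughout the backward light cone.

Several ingredients are borrowed. Memory generated by oscillations is familiar from homogenization [9], and memory terms for the RTE appear in [10]. The mean force is of the kind produced by oscillatory controls [11], and wave media have been proposed as recurrent networks [12]. We justify the averaging by the fast-variable method of nonlinear geometric optics [13, 14]. Our linear reference closure is the order-$N$ analogue of the $P_{1/3}$ model [15]. Theorem 2.4 uses a spiral in the manner of Nash [16] and an embedding argument in the spirit of Whitney and Takens [17].

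Section 2 presents the model and the theorems. Section 3 approximates the RTE by a linear closure with memory, and Section 4 replaces the memory by a neural network. Section 5 lists open questions. The remaining proofs are in the appendices.

## 2 ML moment closure at a fixed order

### 2.1 Hyperbolic closure model

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm of $L^2(\mathbb S^2)$ with normalized measure. Let $V_\ell$ be the space of real spherical harmonics of degree $\ell$, with orthogonal projection $\Pi_\ell$. We identify $V_0$ with $\mathbb R$ and write
$$V=V_0\oplus\dots\oplus V_N,\qquad \Pi=\Pi_0+\dots+\Pi_N,\qquad m_\ell=\Pi_\ell m .$$
Thus $\dim V=(N+1)^2$. The norm of $H^r$ is denoted by $\|\cdot\|_r$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

For $x\in\mathbb T^3$ and $v\in\mathbb S^2$, consider the gray RTE with isotropic initial data, the kind used for training in [1–4]:
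$$\partial_tf+v\cdot\nabla f=\sigma_s(\Pi_0f-f)-\sigma_af,\qquad f(x,v,0)=\rho(x).\tag{2.1}$$
The coefficients $\sigma_s(x),\sigma_a(x)\ge0$ are smooth, and $\sigma=\sigma_s+\sigma_a$. Define symmetric operators on $V$ by
$$A_jm=\Pi(v_jm),\qquad A(\xi)=\sum_j\xi_jA_j,\qquad Q=-\sigma_a\Pi_0-\sigma(I-\Pi_0).$$
The moments $m=\Pi f$ satisfy
$$\partial_tm+A\cdot\nabla m+\Pi_N(v\cdot\nabla\,\Pi_{N+1}f)=Qm.\tag{2.2}$$
A *gradient based closure* is a system
$$\partial_tm+A\cdot\nabla m+\sum_{j=1}^3\mathcal N_j(m)\partial_jm=Qm,\tag{2.3}$$
where each $\mathcal N_j(m)$ is a linear map from $V$ to $V_N$. It is *conservative* if $\mathcal N_j=D\Phi_j$ for some $C^1$ maps $\Phi_j:V\to V_N$.

We use the subclass
$$\mathcal N_j(m)=(\gamma^{-1}-1)\Pi_NA_j+\gamma^{-1}S_j(m),$$
where $\gamma>0$ is a constant and $S_j(m)$ is a symmetric operator on $V_N$, extended by zero to $V$. Multiplication by $G=I-(1-\gamma)\Pi_N$ turns (2.3) into
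$$\mathcal Lm+\sum_{j=1}^3S_j(m)\partial_jm=0,\qquad \mathcal L=G\partial_t+A\cdot\nabla-GQ.\tag{2.4}$$
This is the three-dimensional form of the closures in [4], with a constant symmetrizer. It corresponds to the case of two degrees of freedom in [2]. The $P_N$ closure is $\gamma=1$, $S_j=0$.

**Definition 2.1.** The closure (2.4) is *admissible* if the $S_j$ are smooth and the eigenvalues of $G^{-1}\sum_j\xi_j(A_j+S_j(m))$ lie in $(-1,1)$ for all $m\in V$ and all unit vectors $\xi$.

Every system (2.4) is globally symmetric hyperbolic. Since $G$ and $Q$ are diagonal and $GQ\le0$, it satisfies the structural stability condition [8] at each $x$, by the argument in [2]. Its $C^1$ solutions are determined by their initial data.

### 2.2 Approximation theorems

Set $\gamma_*=N/(2N+1)$.

**Theorem 2.2.** *Let $N\ge5$ be odd. Let $T,L,\varepsilon>0$ and let $q\ge0$ be an integer. There are an admissible closure with $\gamma_*<\gamma<1$ and a smooth field $\zeta:\mathbb T^3\to V$ satisfying*
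$$\Pi_0\zeta=0,\qquad\sup|\zeta|<\varepsilon,$$
*with the following property. For every $\rho$ with $\|\rho\|_7\le L$, the system (2.4) with $m(\cdot,0)=\rho+\zeta$ has a $C^1$ solution on $[0,T]$, and*
$$\sup_{\mathbb T^3\times[0,T]}|m-\Pi f|<\varepsilon.\tag{2.5}$$
*The entries of $S_j$ are $\tanh$ networks with one hidden layer, and $\|S_j\|_{C^q(V)}<\varepsilon$.*

The proof occupies Sections 3 and 4.

**Remark 2.3.** The only input of the network is $m(x,t)$. Neither the network nor $\zeta$ depends on $\rho$. One may also regard $\zeta$ as a faint background in the kinetic datum, so that the closure starts from exact moments. By the maximum principle, this changes $f$ by at most $C_N\varepsilon$.

Next, let $\mathcal P$ be a compact $d$-dimensional manifold, possibly with boundary. For $d=0$ it is a finite set. For a smooth family $(\rho_p)_{p\in\mathcal P}$, put
$$\Theta(p,x)=\Pi_N(v\cdot\nabla)^N\rho_p(x).$$
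We call the family *nondegenerate* if $\Theta$ never vanishes and $\Theta/|\Theta|$ embeds $\mathcal P\times\mathbb T^3$ in the unit sphere of $V_N$.

**Theorem 2.4.** *Let $N\ge d+4$. Nondegenerate families are open and dense in $C^\infty(\mathcal P\times\mathbb T^3)$. For each such family and all $T,\varepsilon>0$, there is an admissible closure with $\gamma=1$ and $\sup|S_j|<\varepsilon$ such that, for every $p$, the solution with $m(\cdot,0)=\rho_p$ is smooth on $[0,T]$ and satisfies (2.5).*

Here the closure is uniformly close to $P_N$, but the derivatives of $S_j$ may be large. See Appendix B for the proof.

**Theorem 2.5.** *Let $N\ge1$ and $T>0$, and let $\sigma_s,\sigma_a$ be constant. There is a positive trigonometric polynomial $\rho$ with the following property. Let $m^{(n)}$ be $C^1$ solutions of (2.3) on $[0,T]$, with arbitrary initial data and with coefficients $\mathcal N_j^{(n)}$ that are uniformly bounded on bounded sets. Then $m^{(n)}$ cannot converge uniformly to $\Pi f$ if either*

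1. *all the closures are conservative, or*
2. *the $\mathcal N^{(n)}_j$ are equicontinuous on bounded sets and $\nabla m^{(n)}$ is bounded in $L^1(\mathbb T^3\times[0,T])$.*

See Appendix C for the proof.

**Remark 2.6.** It follows that Theorem 2.2 fails with $\zeta=0$ when $q\ge4$. Indeed, the local theory [19] would then bound $\nabla m$ on a time interval independent of $\varepsilon$. Case 2 applies on that interval, after $\rho$ is scaled into the ball.

## 3 A linear closure with memory

Let $\mathcal K$ be the set of smooth kernels $k:\mathbb T^3\times\{0\le s\le t\le T\}\to V_N$ that vanish near $s=t$. In this section we approximate the RTE by
$$\mathcal Lm(x,t)=\int_0^tk(x;t,s)\,m_0(x,s)\,ds,\qquad m(\cdot,0)=\rho.\tag{3.1}$$
The right-hand side is local in space.

For any smooth kernel, (3.1) is well posed in $H^r$. If a function $e$ satisfies the same equation with an additional source $F$, the energy method and Gronwall's inequality give
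$$\sup_{t\le T}\|e(t)\|_r\le C\Big(\|e(0)\|_r+\int_0^T\|F\|_r\,dt\Big).\tag{3.2}$$
The constant is uniform for $\gamma_*\le\gamma\le1$. It depends on $k$ only through bounds for its spatial derivatives of order at most $r$.

The estimate also holds on $\mathbb T^3_x\times\mathbb T^3_y$ with $\mathcal L$ replaced by $\mathcal L+MA\cdot\nabla_y$. It is then uniform in $M$, because the added operator is skew-adjoint and has constant coefficients.

**Lemma 3.1.** *Let $\xi$ be a unit vector, and let $b=\sum_{\ell\le N}(2\ell+1)P_\ell(\xi\cdot v)$, where $P_\ell$ is the Legendre polynomial.*

1. *If $\gamma=\gamma_*$, then $b$ spans $\ker(A(\xi)-G)$, and $\langle A_jb,b\rangle=\xi_j\langle Gb,b\rangle$.*
2. *If $\gamma>\gamma_*$, the spectral radius of $G^{-1}A(\xi)$ is less than $1$ and independent of $\xi$. Hence (2.4) is admissible whenever the $S_j$ are smooth and uniformly small enough.*

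The proof is in Appendix A.

### 3.1 Sampling the light cone

The kinetic moments satisfy $\mathcal L\Pi f=F[\rho]$, where
$$F[\rho]=\Pi_NA\cdot\nabla\Pi f-\gamma\,\Pi_N(v\cdot\nabla f)\in V_N.\tag{3.3}$$
We first replace this force by finitely many samples of $\rho$.

**Lemma 3.2.** *For every $\varepsilon>0$ there are $\eta>0$, finitely many nonzero vectors $x_\alpha\in2\pi\mathbb Q^3$, and smooth functions $c_\alpha:\mathbb T^3\times[0,T]\to V_N$ vanishing for $t\le|x_\alpha|+\eta$, such that*
$$\int_0^T\Big\|F[\rho]-\sum_\alpha c_\alpha\,\rho(\cdot-x_\alpha)\Big\|_2dt\le\varepsilon\|\rho\|_4 .$$

*Proof.* The energy estimate for (2.1) gives
$$\|F[\rho]\|_2\le C\|\rho\|_3,\qquad\|\partial_tF[\rho]\|_2\le C\|\rho\|_4.$$
Let $\varphi_\eta$ be a mollifier supported in $|x|\le\eta$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Then
$$F^\eta(x,t)=\chi(t/\eta)\,F[\varphi_\eta*\rho](x,t-2\eta)$$
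differs from $F[\rho]$ by at most $C\eta\|\rho\|_4$ in $L^1(0,T;H^2)$. By linearity,
$$F^\eta(x,t)=\int_{[-\pi,\pi]^3}\Gamma(x,t,x')\rho(x-x')\,dx',$$
where
$$\Gamma(x,t,x')=\chi(t/\eta)\,F[\varphi_\eta(\cdot-x+x')](x,t-2\eta).$$
The function $\Gamma$ is smooth. It vanishes for $t\le|x'|+\eta$, since (2.1) propagates with speed at most one.

As a function of $x'$ with values in $H^2$, the integrand is Lipschitz with constant $C_\eta\|\rho\|_3$. We fix $\eta$ small and replace the integral by a fine Riemann sum with nonzero nodes in $2\pi\mathbb Q^3$. ∎

### 3.2 Transporting the samples

**Proposition 3.3.** *For every $\varepsilon>0$ there are $\gamma\in(\gamma_*,1)$ and $k\in\mathcal K$ such that, for all $\rho\in H^6$, the solution of (3.1) satisfies $\sup|m-\Pi f|\le\varepsilon\|\rho\|_6$.*

*Proof.* Take $\gamma=\gamma_*$ until the last step. Apply Lemma 3.2, and discard the indices with $c_\alpha\equiv0$.

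*Step 1: the kernel.* Put $t_\alpha=|x_\alpha|$ and $\xi_\alpha=x_\alpha/t_\alpha$. Let $b_\alpha$ be the vector of Lemma 3.1 for the direction $\xi_\alpha$. Note that $\Pi_0b_\alpha=1$. Since $\Pi_Nb_\alpha\ne0$, we can choose $h_\alpha\in V_N$ with $\langle h_\alpha,b_\alpha\rangle=\langle Gb_\alpha,b_\alpha\rangle$. Define
$$\sigma_\alpha(x)=-\frac{\langle GQb_\alpha,b_\alpha\rangle}{\langle Gb_\alpha,b_\alpha\rangle},\qquad \beta_\alpha(x)=\exp\int_0^{t_\alpha}\sigma_\alpha(x-s\xi_\alpha)\,ds .$$

Choose positive multiples $n_\alpha\in\mathbb Z^3$ of $x_\alpha$ whose lengths are pairwise distinct. For a positive integer $M$, let
$$\theta_\alpha(y,t)=n_\alpha\cdot y-M|n_\alpha|t.$$
Take $\tau>0$ with $2\tau<\min(\eta,\min_\alpha t_\alpha)$, and a function $0\le\psi\in C_c^\infty(0,\tau)$ of integral one. For $\delta>0$, set
$$\begin{aligned}\kappa(x,y;t,s)={}&\delta\,\psi(t-\tau)\psi(s)\sum_\alpha h_\alpha\cos\theta_\alpha(y,t)\\&+\frac2\delta\sum_\alpha\beta_\alpha(x)c_\alpha(x,t)\,\psi(s-t_\alpha)\cos\theta_\alpha(y,s).\end{aligned}$$
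The first term launches the waves and the second reads them. The kernel $k(x;t,s)=\kappa(x,Mx;t,s)$ belongs to $\mathcal K$. The solution of (3.1) is $m(x,t)=u(x,Mx,t)$, where
$$(\mathcal L+MA\cdot\nabla_y)u=\int_0^t\kappa\,\Pi_0u\,ds,\qquad u(x,y,0)=\rho(x).\tag{3.4}$$

*Step 2: the limit.* Let $m^{\rm fr}$ solve $\mathcal Lm^{\rm fr}=0$ with datum $\rho$, and put $\tilde\rho=\int\psi(s)m_0^{\rm fr}(s)\,ds$. Define $g_\alpha$ and $\bar m$ by
$$(\partial_t+\xi_\alpha\cdot\nabla+\sigma_\alpha)g_\alpha=\psi(t-\tau)\tilde\rho,\qquad g_\alpha(0)=0,\tag{3.5}$$
$$\mathcal L\bar m=\sum_\alpha\beta_\alpha c_\alpha\int\psi(s-t_\alpha)g_\alpha(s)\,ds,\qquad\bar m(0)=\rho.$$
We have $\|\tilde\rho-\rho\|_2\le C\tau\|\rho\|_3$. Integrating (3.5) along characteristics gives
$$\|\beta_\alpha g_\alpha(s)-\rho(\cdot-x_\alpha)\|_2\le C\tau\|\rho\|_3\qquad\text{for }t_\alpha\le s\le t_\alpha+\tau.$$
By Lemma 3.2, (3.2) and $H^2(\mathbb T^3)\subset L^\infty$, we can therefore arrange that $\sup|\bar m-\Pi f|\le\frac\varepsilon4\|\rho\|_6$. Fix $\tau$ accordingly. Then fix $\delta$ so small that
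$$\delta\sum_\alpha\sup|g_\alpha b_\alpha|\le\tfrac\varepsilon4\|\rho\|_6.$$

*Step 3: the error.* By Lemma 3.1 and (3.5), the right-hand side of
$$(A(n_\alpha)-|n_\alpha|G)\,u_\alpha=\psi(t-\tau)\tilde\rho\,h_\alpha-\mathcal L(g_\alpha b_\alpha)$$
is orthogonal to $b_\alpha$. Hence this equation has a unique solution $u_\alpha\perp b_\alpha$. Set
$$u^{\rm ap}=\bar m+\delta\sum_\alpha\big(g_\alpha b_\alpha\cos\theta_\alpha+M^{-1}u_\alpha\sin\theta_\alpha\big).$$
Then
$$(\mathcal L+MA\cdot\nabla_y)u^{\rm ap}=\mathcal L\bar m+\delta\psi(t-\tau)\tilde\rho\sum_\alpha h_\alpha\cos\theta_\alpha+\frac\delta M\sum_\alpha\sin\theta_\alpha\,\mathcal Lu_\alpha .$$

We compare this with the right-hand side of (3.4). On $[0,\tau]$ we have $u^{\rm ap}=m^{\rm fr}$, so $\int\psi\,\Pi_0u^{\rm ap}ds=\tilde\rho$. Since the $|n_\alpha|$ are positive and distinct, one integration by parts in $s$ gives
$$\frac2\delta\int\psi(s-t_\alpha)\cos\theta_\alpha\;\Pi_0u^{\rm ap}\,ds=\int\psi(s-t_\alpha)g_\alpha\,ds+O(M^{-1}\|\rho\|_6)$$
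in $H^4(\mathbb T^6)$. Thus $u^{\rm ap}$ solves (3.4) up to $O(M^{-1}\|\rho\|_6)$ in $H^4(\mathbb T^6)$.

The $(x,y)$-derivatives of $\kappa$ are bounded independently of $M$. By (3.2) and $H^4(\mathbb T^6)\subset L^\infty$, we can fix $M$ so that $\sup|u-u^{\rm ap}|$ and the $M^{-1}$ terms of $u^{\rm ap}$ together are at most $\frac\varepsilon4\|\rho\|_6$.

*Step 4: changing $\gamma$.* The kernel is now fixed. Replacing $\gamma_*$ by $\gamma$ creates the source $(\gamma-\gamma_*)(\partial_t+\sigma)m_N$. By (3.2), this changes the solution by at most $C(\gamma-\gamma_*)\|\rho\|_3$ in $H^2$. We take $\gamma>\gamma_*$ close enough to $\gamma_*$. ∎

## 4 Construction of the neural network

We now show that a closure without memory can imitate any system (3.1). Together with Proposition 3.3, this proves Theorem 2.2.

**Theorem 4.1.** *Let $N\ge5$ be odd, $\gamma\in(\gamma_*,1)$ and $k\in\mathcal K$. The conclusion of Theorem 2.2 holds for this $\gamma$, with $\Pi f$ replaced by the solution of (3.1).*

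Throughout this section, estimates are uniform for $\|\rho\|_7\le L$. For functions of a scalar variable $y\in\mathbb T$, a prime denotes $\partial_y$ and $\operatorname{av}$ denotes the mean over $y$.

### 4.1 Representation of the kernel

**Lemma 4.2.** *Every $k\in\mathcal K$ is a $C^2$ limit of kernels*
$$\tilde k(x;t,s)=-e^{-3\sigma(x)t}\operatorname{av}\big[W_0'(y-\omega s)\,W_0(y-\omega t)\,R_0'(x,y)\big].\tag{4.1}$$
*Here $\omega>0$, and $W_0$ and $R_0$ are trigonometric polynomials in $y$ with zero mean and no common frequency. The function $W_0$ is real valued, and $R_0$ is $V_N$-valued and smooth in $x$.*

*Proof.* For $s\le t$ put
$$\Psi(x;s,t)=-e^{3\sigma t}\int_s^tk(x;t,r)\,dr,$$
and extend $\Psi$ symmetrically to $[0,T]^2$. The extension is smooth, because $\Psi$ vanishes near the diagonal.

Extend $\Psi$ further to a smooth periodic function of $(s,t)$, truncate its Fourier series, and symmetrize. This approximates $\Psi$ in $C^3$ by a finite sum
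$$\tilde\Psi=\sum_\alpha\operatorname{Re}\Big[C_\alpha(x)\big(e^{i(\nu_\alpha s+\hat\nu_\alpha t)}+e^{i(\hat\nu_\alpha s+\nu_\alpha t)}\big)\Big].$$
Perturb the numbers $\nu_\alpha,\hat\nu_\alpha$ slightly so that they are rational and satisfy no nontrivial integer relation whose coefficients have absolute sum at most $4$. This only requires avoiding finitely many hyperplanes.

Write $\nu_\alpha=\omega p_\alpha$ and $\hat\nu_\alpha=\omega\hat p_\alpha$ with integers $p_\alpha,\hat p_\alpha$, and define
$$W_0=\sum_\alpha(\cos p_\alpha y+\cos\hat p_\alpha y),\qquad R_0'=4\omega\sum_\alpha\operatorname{Re}\big[C_\alpha(x)e^{i(p_\alpha+\hat p_\alpha)y}\big].$$
The absence of short relations gives the assertions about frequencies. It also shows that $p_\alpha+\hat p_\alpha$ is a sum of two frequencies of $W_0$ only in the two obvious ways. Therefore
$$\operatorname{av}[W_0(y-\omega s)W_0(y-\omega t)R_0']=\omega\tilde\Psi .$$
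Differentiation in $s$ gives $\tilde k=e^{-3\sigma t}\partial_s\tilde\Psi$. Since $k=e^{-3\sigma t}\partial_s\Psi$, the lemma follows. ∎

By (3.2) with $r=2$, it suffices to prove Theorem 4.1 for a kernel of the form (4.1). We fix $\omega$, $W_0$ and $R_0$.

### 4.2 The closure

The stationary waves in the direction $x_j$ take values in $E_j=\ker A_j$.

**Lemma 4.3.** *Let $N\ge5$ be odd.*

1. *The space $E_j$ has dimension $N+1$, and $\Pi_N$ is injective on it. Its elements are even in $v_j$ and odd under $v\mapsto-v$.*
2. *For each $j$ there are two linear functionals on $V$ that are independent on $E_j$ and vanish on $E_i$ for $i\ne j$.*
3. *The space $V_N$ has an orthonormal basis $(z_\nu)$, indexed by a disjoint union $I_1\cup I_2\cup I_3$, such that $|I_j|\le N-1$ and $z_\nu$ is odd in $v_j$ for $\nu\in I_j$.*

The proof is in Appendix A. The parities imply that, for all $i$ and $j$,
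$$\Pi_0E_j=0,\qquad Q|_{E_j}=-\sigma,\qquad A_iE_j\perp E_j,\qquad z_\nu\perp E_j\quad(\nu\in I_j).\tag{4.2}$$

Let $E_j^0\subset E_j$ be the common kernel of the two functionals. It has dimension $N-1$. Choose $G$-orthonormal vectors $r_\nu\in E_j^0$ for $\nu\in I_j$. Choose also a $G$-orthonormal basis $w_j,e_j$ of the $G$-orthogonal complement of $E_j^0$ in $E_j$. Suitable combinations $\lambda_j,\mu_j$ of the two functionals then satisfy
$$\lambda_j=\langle Gw_j,\cdot\rangle,\quad\mu_j=\langle Ge_j,\cdot\rangle\quad\text{on }E_j,\qquad\lambda_j=\mu_j=0\quad\text{on }E_i,\ i\ne j.\tag{4.3}$$
For each of the chosen vectors $e\in E_j$, take $e^\flat\in V_N$ such that $\langle e^\flat,\cdot\rangle=\langle Ge,\cdot\rangle$ on $E_j$. This is possible because $\Pi_N$ is injective on $E_j$.

Write $a\odot b=a\otimes b+b\otimes a$. For a new small parameter $\delta>0$, define
$$B_j(m)=\omega\,w_j^\flat\otimes w_j^\flat+\delta\,m_0\;w_j^\flat\odot e_j^\flat-\delta^{-4}\lambda_j(m)\mu_j(m)\sum_{\nu\in I_j}z_\nu\odot r_\nu^\flat.\tag{4.4}$$
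These are symmetric operators on $V_N$, quadratic in $m$. The closure will be $S_j=\tilde B_j/K$, where $\tilde B_j$ is a network approximating $B_j$ and $K$ is a large integer.

We seek the solution in the form $m(x,t)=u(x,Kx,t)$. It suffices to solve, on $\mathbb T^3_x\times\mathbb T^3_y$,
$$\mathcal Lu+KA\cdot\nabla_yu+\sum_j\tilde B_j(u)D_ju=0,\qquad D_j=\partial_{y_j}+K^{-1}\partial_{x_j}.\tag{4.5}$$

### 4.3 The averaged system

Put $R=e^{-\sigma t}R_0$. Consider the following system for $\bar m(x,t)\in V$ and scalar functions $W(x,y,t)$ and $U(x,y,t)$, with $y\in\mathbb T$:
$$\begin{aligned}&\mathcal L\bar m=\operatorname{av}[WUR'],&&\bar m(0)=\rho,\\&(\partial_t+\sigma)W+\omega W'+\delta^2\bar m_0U'=0,&&W(0)=W_0,\\&(\partial_t+\sigma)U+\bar m_0W'=0,&&U(0)=0.\end{aligned}\tag{4.6}$$
The functions $W$ and $U$ contain only the frequencies of $W_0$. Hence (4.6) is a finite semilinear symmetric hyperbolic system in $(x,t)$, and
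$$\operatorname{av}[WR']=\operatorname{av}[UR']=0.\tag{4.7}$$

For $\delta=0$, the last two equations give
$$W=e^{-\sigma t}W_0(y-\omega t),\qquad U=-e^{-\sigma t}\int_0^tW_0'(y-\omega s)\,\bar m_0(x,s)\,ds.$$
The first equation then becomes (3.1) with the kernel (4.1). So for $\delta=0$ the solution exists on $[0,T]$ and is bounded in $H^7$.

Let $\Delta$ be the difference between the solutions for $\delta$ and for $0$. Since $H^7$ is an algebra,
$$\|\Delta(t)\|_7\le C\int_0^t(\|\Delta\|_7+\delta^2)\,ds$$
as long as $\|\Delta\|_7\le1$. For small $\delta$, the solution of (4.6) therefore exists on $[0,T]$ and $\|\Delta\|_7\le C\delta^2$.

Define
$$u^0=\bar m+\sum_j\phi_j,\qquad\phi_j=\delta\Big(Ww_j+\delta Ue_j+\sum_{\nu\in I_j}\langle R,z_\nu\rangle r_\nu\Big)(x,y_j,t).$$
Then $\sup|\phi_j|\le C\delta$. Fix $\delta$ so small that $\sum_j\sup|\phi_j|<\varepsilon$ and $u^0$ is uniformly within $\varepsilon/2$ of the solution of (3.1). From now on, constants may depend on $\delta$. The seed is
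$$\zeta(x)=\sum_j\phi_j(x,Kx_j,0).$$
It is smooth and independent of $\rho$, and it satisfies $\Pi_0\zeta=0$ and $\sup|\zeta|<\varepsilon$.

Since $\phi_j\in E_j$, we have $A\cdot\nabla_yu^0=0$. By (4.2) and (4.3),
$$\begin{aligned}B_j(u^0)\partial_{y_j}u^0={}&\delta(\omega W'+\delta^2\bar m_0U')\,w_j^\flat+\delta^2\bar m_0W'\,e_j^\flat\\&-\delta^{-3}\big(\lambda_j(\bar m)+\delta W\big)\big(\mu_j(\bar m)+\delta^2U\big)\sum_{\nu\in I_j}\langle R',z_\nu\rangle z_\nu .\end{aligned}\tag{4.8}$$
This expression depends on $y$ only through $y_j$. By (4.7), its mean is $-\sum_{\nu\in I_j}\langle\operatorname{av}[WUR'],z_\nu\rangle z_\nu$. The three means add up to $-\mathcal L\bar m$. Consequently
$$\mathcal Lu^0+\sum_jB_j(u^0)\partial_{y_j}u^0=\sum_j\Xi_j,$$
where $\Xi_j$ is the sum of $\mathcal L\phi_j$ and the mean-free part of (4.8). Each $\Xi_j$ is a trigonometric polynomial in $y_j$ with zero mean.

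We claim that $\Xi_j\perp E_j$. By (4.2), the term $A\cdot\nabla_x\phi_j$ and the second line of (4.8) are orthogonal to $E_j$. The remaining terms are checked as follows.

* Testing against $w_j$ gives $\delta$ times the second equation of (4.6).
* Testing against $e_j$ gives $\delta^2$ times the third equation.
* Testing against $E_j^0$ gives zero, because $(\partial_t+\sigma)R=0$.

Since $A_j$ is invertible on $E_j^\perp$, we may define $u^1=-\sum_jA_j^{-1}\partial_{y_j}^{-1}\Xi_j$. Then
$$\mathcal Lu^0+A\cdot\nabla_yu^1+\sum_jB_j(u^0)\partial_{y_j}u^0=0.\tag{4.9}$$
By (4.6), both $u^0$ and $\partial_t\phi_j$ are bounded in $C_tH^7\cap C^1_tH^6$. Hence $u^1$ is bounded in $C_tH^6\cap C^1_tH^5$.

### 4.4 Proof of Theorem 4.1

Put $u^{\rm ap}=u^0+K^{-1}u^1$, and recall that $H^5(\mathbb T^6)\subset C^1$. Fix a closed ball in $V$ that contains all values of $u^0$, and of $u^{\rm ap}+e$ for all $K\ge1$ and $\|e\|_5\le1$.

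Networks with one hidden layer and activation $\tanh$ approximate any smooth function on a compact set, together with its derivatives up to any given order [18, Theorem 4.1]. Given $0<\eta<1$, we can thus choose symmetric $\tilde B_j$ with network entries, within $\eta$ of $B_j$ in $C^6$ on the ball. By (4.9), $u^{\rm ap}$ solves (4.5) with a residual $\mathcal R$ satisfying
$$\|\mathcal R\|_5\le C(\eta+K^{-1}).$$

Let $u$ be the local $H^5$ solution of the symmetric hyperbolic system (4.5) with $u(0)=u^0(0)$. It can be continued as long as its $H^5$ norm stays bounded [19, Chapter 2]. The difference $e=u-u^{\rm ap}$ satisfies $\|e(0)\|_5\le C/K$ and
$$\mathcal Le+KA\cdot\nabla_ye+\sum_j\tilde B_j(u)D_je=-\sum_j\big(\tilde B_j(u)-\tilde B_j(u^{\rm ap})\big)D_ju^{\rm ap}-\mathcal R.$$

Differentiate up to five times in $(x,y)$ and take the $L^2$ product with the corresponding derivative of $e$. The term with the factor $K$ drops out. While $\|e\|_5\le1$, symmetry of $\tilde B_j$ and the Moser commutator inequality bound the quasilinear terms by $C\|e\|_5^2$. The sum on the right has $H^5$ norm at most $C\|e\|_5$, because $u^{\rm ap}$ is bounded in $H^6$. Hence
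$$\|e(t)\|_5\le C(\eta+K^{-1})+C\int_0^t\|e\|_5\,ds,$$
with $C$ independent of $\eta$ and $K$. For small $\eta$ and large $K$, the solution therefore exists on $[0,T]$ and $\sup|u-u^0|<\varepsilon/2$.

The function $m(x,t)=u(x,Kx,t)$ is a $C^1$ solution of (2.4) with datum $\rho+\zeta$, and it has the required accuracy. Finally, each derivative of a fixed $\tanh$ network is bounded on $V$. With $\eta$ fixed, we have $\|\tilde B_j/K\|_{C^q(V)}\to0$ as $K\to\infty$. For large $K$ this norm is less than $\varepsilon$, and the closure is admissible by Lemma 3.1. ∎

### 4.5 A consequence for stability

Theorem 4.1 also applies to kernels that have nothing to do with the RTE.

**Corollary 4.4.** *Let $N\ge5$ be odd, let $\sigma_a=0$, and let $\sigma_s>0$ be constant. Let $g\in C^\infty[0,T]$ vanish near $0$. For every $\varepsilon>0$, some admissible closure has a $C^1$ solution with*
$$\sup|m(\cdot,0)-1|<\varepsilon,\qquad\sup|m_0-1-g(t)\cos x_3|<\varepsilon .$$

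*Proof.* Put
$$\hat m=1+\operatorname{Re}\sum_{\ell\le N}g_\ell(t)e^{ix_3}P_\ell(v_3),\qquad g_0=g.$$
For $\ell<N$, the equation $\Pi_\ell\mathcal L\hat m=0$ determines $g_{\ell+1}$ as a linear combination of $\partial_tg_\ell$, $g_\ell$ and $g_{\ell-1}$. With these choices $\mathcal L\hat m$ takes values in $V_N$, and $\hat m=1$ on some interval $[0,2\tau]$.

Take $\psi\in C_c^\infty(0,\tau)$ of integral one. Then $\hat m$ solves (3.1) with $\rho=1$ and $k=\psi(s)\,\mathcal L\hat m(x,t)\in\mathcal K$. Theorem 4.1 applies. ∎

A solution that starts uniformly close to equilibrium can thus reach any size, and have negative energy density, without forming a shock. Hyperbolicity, physical speeds and structural stability do not exclude this. Small-data stability theorems are not affected, because the initial gradient is large.

## 5 Concluding remarks

The symmetrizer constraints of [2, 4] and the speed bound do not limit the accuracy of gradient based closures at fixed order, in the sense of Theorems 2.2 and 2.4. Conservation form with bounded coefficients does. This gives a rigorous separation between learning the gradient and learning the moment.

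The additional information is stored at fine spatial scales. By Theorem 2.5, large gradients are unavoidable for equicontinuous closures. Our construction is therefore not an efficient numerical scheme, and we do not claim that trained networks use this mechanism.

Several questions remain open. We do not know whether closures with large derivatives can be universal on an infinite-dimensional set of data without a seed. Our proofs use harmonics that are absent from the azimuthally symmetric slab model, so they do not cover that model. The closures constructed here are neither rotation invariant nor scale invariant, and the order $N=5$ may not be minimal.

## Appendix A. Structure of the coefficient matrices

Let $Y_\ell^\mu$, $|\mu|\le\ell$, be the orthonormal real spherical harmonics with axis $v_3$. In this basis, $A_3$ is the direct sum of tridiagonal matrices $J_\mu$, $|\mu|\le N$, with rows indexed by $|\mu|\le\ell\le N$. Their diagonals vanish, and the entry joining $\ell-1$ and $\ell$ is
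$$a_\ell^\mu=\sqrt{\frac{\ell^2-\mu^2}{4\ell^2-1}} .$$

*Proof of Lemma 3.1.* By rotation, assume $\xi=(0,0,1)$. Then $b=\sum_\ell\sqrt{2\ell+1}\,Y_\ell^0$. The identities
$$a_\ell^0\sqrt{2\ell-1}=\frac{\ell}{\sqrt{2\ell+1}},\qquad a^0_{\ell+1}\sqrt{2\ell+3}=\frac{\ell+1}{\sqrt{2\ell+1}}$$
show that $A_3b=Gb$ when $\gamma=\gamma_*$.

The matrix $G^{-1}J_0$ is nonnegative and irreducible, and $b$ has positive coordinates. By the Perron–Frobenius theorem, $1$ is its spectral radius and is a simple eigenvalue. The blocks with $\mu\ne0$, padded with zeros, are entrywise at most this matrix and different from it. The same holds for all blocks when $\gamma>\gamma_*$. Their spectral radii are therefore less than $1$.

Finally, $\langle A_1b,b\rangle=\langle A_2b,b\rangle=0$ by axial symmetry. The assertion about admissibility follows from the Rayleigh quotient with respect to $G$. ∎

*Proof of Lemma 4.3.* By permutation of the coordinates, take $j=3$ in the first two parts.

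(1) The matrix $J_\mu$ is singular exactly when its size $N-|\mu|+1$ is odd. This happens for the $N+1$ odd values of $\mu$. Its kernel is then a line, with nonzero entries exactly at $\ell=|\mu|,|\mu|+2,\dots,N$. The harmonic $Y_\ell^\mu$ has parity $(-1)^\ell$ under $v\mapsto-v$ and parity $(-1)^{\ell-\mu}$ in $v_3$. All the assertions follow.

(2) Take the inner products with $v_1^{N-2}v_2^2$ and $v_1^{N-1}v_2$. Both monomials lie in the ranges of $A_1$ and $A_2$, so they are orthogonal to $E_1$ and $E_2$.

The real and imaginary parts of $Y=(v_1+iv_2)^N$ lie in $E_3$. The integrals of $Y$ against the two monomials are $-C$ and $iC$, where $C=2^{-N}\int(v_1^2+v_2^2)^N\,dv>0$. Hence the functionals are independent on $E_3$.

(3) Split $V_N$ orthogonally according to the parities in $v_1,v_2,v_3$. Counting the $Y_N^\mu$ shows that the functions odd in $v_j$ alone form a space of dimension $(N+1)/2$. Those odd in all three variables form a space of dimension $(N-1)/2$. These four spaces exhaust $V_N$.

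Assign a basis of the $j$-th space to $I_j$. Each $I_j$ then has room for $(N-3)/2$ more vectors. Since $3(N-3)\ge N-1$, a basis of the fourth space can be distributed among them. ∎

## Appendix B. Proof of Theorem 2.4

We use the following form of the transversality theorem. Let $\Psi_h$ be a smooth $V_N$-valued map on a manifold of dimension less than $2N+1$, depending affinely on $h$. Suppose that $h\mapsto\Psi_h(X)$ is onto for every $X$ in a compact set. Then there are arbitrarily small $h$ for which $\Psi_h$ has no zero on that set. Indeed, compactness reduces the statement to a finite-dimensional space of $h$, where Sard's theorem applies.

*Step 1: genericity.* Openness holds because embeddings of a compact manifold form an open set.

For density, let $X=(p,x)$. A change of $\rho$ supported near $X$ can change $\Theta(X)$ arbitrarily: add a harmonic polynomial of degree $N$ centred at $x$. It can also change the derivative of $\Theta$ along a given nonzero tangent vector $\dot X$ arbitrarily, without changing $\Theta(X)$. If $\dot X$ has a nonzero $p$-component, multiply the polynomial by a function of the parameter that vanishes at $p$. Otherwise, use a homogeneous antiderivative of the polynomial along $\dot X$.

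We can now arrange in turn that:

* $\Theta\ne0$;
* $\Theta$ and $D\Theta\,\dot X$ are independent for every unit tangent vector $\dot X$;
* $\Theta(X)$ and $\Theta(X')$ are independent outside a small neighbourhood of the diagonal.

Independence of two vectors $a,b$ means that $a\cos\vartheta+b\sin\vartheta\ne0$ for all $\vartheta$. The manifolds involved thus have dimension at most $2d+7<2N+1$. The second condition makes $\Theta/|\Theta|$ an immersion, so it separates nearby points, stably under small perturbations. This proves density.

*Step 2: short times.* Take $\gamma=1$ and a nondegenerate family. From now on, $X=(p,x,t)$. Let $m^{\rm fr}$ solve $\mathcal Lm^{\rm fr}=0$ with datum $\rho_p$. Each $A_j$ raises the degree by at most one, and $Q$ preserves it. Hence
$$m_N^{\rm fr}=t^N\tilde\Theta(X),\qquad\tilde\Theta|_{t=0}=(-1)^N\Theta/N!,$$
with $\tilde\Theta$ smooth. The map $X\mapsto(t|\tilde\Theta|^{1/N},\tilde\Theta/|\tilde\Theta|)$ is injective on $\{t=0\}$ and has injective differential there. It is therefore an embedding for small $t$. So for all small $\tau>0$, the map $m_N^{\rm fr}$ is a nonvanishing injective immersion on $\{0<t\le5\tau\}$.

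*Step 3: a large gradient.* Let $0\le\chi_n(t)\le1$ be smooth, equal to $0$ for $t\le n\tau$ and to $1$ for $t\ge(n+1)\tau$. With $F$ as in (3.3), let
$$\mathcal L\bar m=\chi_5F[\rho_p],\qquad\bar m(0)=\rho_p .$$
By (3.2), $\sup|\bar m-\Pi f|\le C\tau$. Fix $\tau<T/6$ so that this is less than $\varepsilon/2$.

Let $\mathcal D$ be the space of smooth $V_N$-valued functions $h(X)$ with $A\cdot\nabla_xh=0$. It contains all functions independent of $x$. It also contains $\operatorname{Re}(c\,e^{i\xi\cdot x}Y_\xi)$ for $c\in\mathbb C$ and $0\ne\xi\in\mathbb Z^3$. Here $Y_\xi$ is the harmonic $Y=(v_1+iv_2)^N$, rotated so that its axis is $\xi$. For $h\in\mathcal D$ and a positive integer $K$, set
$$m=\bar m+\delta\chi_4\operatorname{Re}(e^{iKx_3}Y)+\chi_2h.$$
Then $m(0)=\rho_p$, and $\mathcal Lm$ takes values in $V_N$ and vanishes for $t\le2\tau$.

Suppose first that $h=0$. On $[\tau,5\tau]$ we have $|\mathcal Lm|\le C\delta$ and $|\partial_1m_N|=|\partial_1m_N^{\rm fr}|\ge c>0$. On $[5\tau,T]$ we have $|\mathcal Lm|\le C$ and $|\partial_3m_N|\ge c\delta K-C$. These constants do not depend on $K$ or on $\delta\le1$. Choosing $\delta$ small and then $K$ large gives (2.5) and
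$$|\mathcal Lm|<\tfrac\varepsilon2\,|\nabla m_N|\qquad\text{for }t\ge\tau.\tag{B.1}$$
Both inequalities persist when $h$ is small in $C^1$.

*Step 4: an embedding.* We choose a small $h$ such that $m_N$ is an immersion on $\{t\ge\tau\}$ and
$$m_N(X)\ne m_N(X')\qquad\text{whenever }X\ne X'\text{ and }t\ge\tau.\tag{B.2}$$
When all times involved are at most $4\tau$, this holds for every small $h$. This follows from Step 2, compactness, and the fact that $\chi_2=0$ for $t\le2\tau$. It remains to treat tangent vectors and pairs based at a point with $t\ge4\tau$, where $\chi_2=1$. These form manifolds of dimension at most $2d+8<2N+1$.

We check the surjectivity hypothesis. If the tangent vector has a nonzero $(p,t)$-component, or the two points differ in $(p,t)$, functions $h$ independent of $x$ suffice.

Otherwise use the plane waves with $\xi\cdot\dot x\ne0$, or with $e^{i\xi\cdot(x-x')}\ne1$. In each case these $\xi$ form the complement of a proper subgroup of $\mathbb Z^3$. If $\xi_0$ lies in that complement, so does one of $n\xi$ and $n\xi+\xi_0$, for every $\xi\in\mathbb Z^3$ and every integer $n$. The available directions are therefore dense in $\mathbb S^2$. Since $V_N$ is irreducible under rotations, the real and imaginary parts of the corresponding $Y_\xi$ span it.

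We apply transversality first to the unit tangent vectors and then to pairs away from the diagonal. This gives the required $h$.

*Step 5: the closure.* On $\{t\ge\tau\}$ put $w_j=\partial_jm_N$ and
$$Z=\Big(|\nabla m_N|^2I+\sum_jw_j\otimes w_j\Big)^{-1}\mathcal Lm,\qquad\hat S_j=-Z\odot w_j .$$
Then $\sum_j\hat S_jw_j=-\mathcal Lm$. By (B.1), $|\hat S_j|<\varepsilon$ in operator norm.

The functions $\hat S_j$ are smooth on a compact manifold that $m_N$ embeds in $V_N$. They are supported in $\{t\ge2\tau\}$, whose image is disjoint from that of $\{t\le\tau\}$ by (B.2). A partition of unity therefore extends them to smooth, compactly supported, symmetric matrix functions $S_j(m_N)$ that vanish on the latter image and satisfy $\sup|S_j|<\varepsilon$.

With this closure, $m$ solves (2.4) for every $p$. We may assume that $\varepsilon$ is small, so the closure is admissible by Lemma 3.1. ∎

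## Appendix C. Proof of Theorem 2.5

For $\rho=\rho(x_3)$ we have $\Pi_\ell f=f_\ell(x_3,t)Y_\ell^0$. The unclosed term in (2.2) is then $a_{N+1}^0\,\partial_3f_{N+1}\,Y_N^0$. On any finite-dimensional space of trigonometric polynomials, the moment equations give
$$f_\ell=\frac{(-t)^\ell}{\ell!}\,a_1^0\cdots a_\ell^0\,\rho^{(\ell)}+O(t^{\ell+1})\qquad\text{in }C^1(\mathbb T).$$
By Hermite interpolation, the functionals
$$\rho^{(\ell)}(0)-\rho^{(\ell)}(1),\qquad\rho^{(\ell+1)}(2),\qquad0\le\ell\le N+1,$$
are independent on the trigonometric polynomials of some fixed degree. For small $t_0\in(0,T)$, so are $f_\ell(0,t_0)-f_\ell(1,t_0)$ and $\partial_3f_\ell(2,t_0)$.

Choose $\rho$ so that these quantities vanish for $\ell\le N$ and are nonzero for $\ell=N+1$. Adding a constant makes $\rho$ positive and does not change them. Suppose that $m^{(n)}\to\Pi f$ uniformly.

In case 1, normalize the fluxes by $\Phi_j^{(n)}(0)=0$. They are uniformly Lipschitz on balls, so a subsequence converges locally uniformly to some $\Phi_j$. Pass to the limit in distributions and compare with (2.2). The continuous function
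$$\Phi_3(\Pi f)-a_{N+1}^0f_{N+1}Y_N^0$$
must then be independent of $x_3$. But at time $t_0$ it takes different values at $x_3=0$ and $x_3=1$.

In case 2, a subsequence of $\mathcal N_j^{(n)}$ converges locally uniformly to a continuous $\mathcal N_j$. Thus $\mathcal N_j^{(n)}(m^{(n)})\to\mathcal N_j(\Pi f)$ uniformly, while $\nabla m^{(n)}\to\nabla\Pi f$ weakly as measures. The products converge, and we obtain
$$\mathcal N_3(\Pi f)\,\partial_3\Pi f=a^0_{N+1}\,\partial_3f_{N+1}\,Y_N^0 .$$
At $x_3=2$ and $t=t_0$, the left-hand side vanishes and the right-hand side does not. ∎
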